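# A Hybrid Forward–Backward Algorithm with Nearly Linear Convergence on Semialgebraic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a strongly monotone Lipschitz variational inequality over the zeros of the sum of a maximally monotone operator and a cocoercive operator in a Hilbert space. Liu, Qin and Yao proved that an inertial hybrid forward–backward algorithm converges strongly to its solution. We replace the inertial term by a safeguarded extrapolation of high order. Under the same assumptions on the operators, the new algorithm converges strongly, with fixed-point residual $O(1/n)$ after $n$ steps. If the regularization path has a convergent fractional power series, the distance to the solution is $O(e^{-c\sqrt n})$. This covers every finite-dimensional problem with semialgebraic data, as well as analytic Fredholm problems in infinite dimensions. We also show that no deterministic method can guarantee an error below $e^{-C\sqrt{n\log n}}$ in all dimensions, even when the constants of the series are fixed.

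**Keywords:** forward–backward method; hybrid steepest descent method; Richardson extrapolation; strong convergence; oracle complexity

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $Id$ is its identity operator. Let $A:H\to2^H$ be maximally monotone and let $B:H\to H$ be $\rho$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge\rho\|Bx-By\|^2$ for all $x,y$. Many models in optimization and signal recovery ask for a point of
$$\Omega=\{x\in H: 0\in Ax+Bx\}.$$
The forward–backward method [1] iterates the operator $T_\nu=(Id+\nu A)^{-1}(Id-\nu B)$, whose fixed point set is $\Omega$. To single out one solution, one takes a $\kappa$-strongly monotone, $\iota$-Lipschitz operator $S$ and considers the problem
$$\text{find } z\in\Omega \text{ such that } \langle Sz,x-z\rangle\ge0\quad\forall x\in\Omega. \tag{1}$$

Yamada's hybrid steepest descent method [2] solves (1) without projecting onto $\Omega$. Liu, Qin and Yao [3] studied the inertial version
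$$p_{n+1}=(Id-\delta\eta_nS)\,T_{\nu_n}\big(p_n+\mu_n(p_n-p_{n-1})\big). \tag{2}$$
Their main theorem states that $p_n\to z$ strongly if $0<\liminf\nu_n\le\limsup\nu_n<2\rho$, $0<\delta<2\kappa/\iota^2$, $\eta_n\in(0,1)$, and
$$\eta_n\to0,\quad \eta_{n+1}=O(\eta_n),\quad \sum\eta_n=\infty,\quad \mu_n\|p_n-p_{n-1}\|=o(\eta_n).$$
The theorem gives no rate. In fact, under these conditions the errors are never summable unless $Sz=0$ (Remark 1).

There is now a substantial quantitative theory for such problems. Sabach and Shtern [4] obtained residuals of order $1/n$. Barros et al. [5] derived rates for Halpern iterations under Hölder error bounds. Rates for diagonal and extragradient methods are given in [6–8], and Shehu [9] studied strong hierarchical selection by an inertial method at the critical Tikhonov exponent. For semialgebraic fixed point problems without an upper level, see Borwein, Li and Tam [10]. The general rates in this literature are polynomial.

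Faster rates are known under special structure, for instance when the projection onto $\Omega$ is available or the regularization is exact in the sense of [11]. For smooth single-level minimization with fourth-order growth, Davis, Drusvyatskiy and Jiang [12] obtained local nearly linear convergence. Cutting-plane methods can also be fast, but their bounds depend on the dimension.

We strengthen the conclusion of [3] by changing the way in which the iterates of (2) are extrapolated. Our results are as follows.

- The new algorithm converges strongly under the operator assumptions of [3]. If the regularization path has a convergent fractional power series, it reaches distance $\varepsilon$ from $z$ in $O(\log^2(1/\varepsilon))$ steps, without any information about the series (Theorem 1). This is what we mean by nearly linear convergence.
- Such a series exists for all semialgebraic problems in finite dimensions, however degenerate, and for two classes of analytic problems in Hilbert space (Theorem 2).
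- Among bounds that are independent of the dimension, this complexity is optimal for deterministic methods up to a factor $\log\log(1/\varepsilon)$ (Theorem 3).

To our knowledge, no splitting method was previously known to converge faster than every power of $n$ on all semialgebraic instances of (1).

Several ingredients are classical. Extrapolation in a regularization parameter appears in Fiacco and McCormick [13], Groetsch and King [14], and Bach [15]. The closest idea is the power series method of Morgan, Sommese and Wampler [16], which finds singular endpoints of homotopy paths by fractional extrapolation. Bewley and Kohlberg [17] used Puiseux series for discounted fixed points. Our comparison of candidates follows Lepskii's principle [18]. The lower bound uses a Whitney-type extension [19] and the resisting oracle technique of Nemirovsky and Yudin [20].

## 2. Preliminaries

**Lemma 1** ([21])**.** *Let $A$ be maximally monotone, let $B$ be $\rho$-cocoercive and let $0<\nu\le2\rho$. Then $T_\nu$ is nonexpansive and $\operatorname{Fix}T_\nu=\Omega$. If $x_n\rightharpoonup x$ and $x_n-T_\nu x_n\to0$, then $x\in\Omega$. Moreover, $Id-T$ is $\frac12$-cocoercive for every nonexpansive $T$.*

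**Lemma 2** ([2])**.** *Let $S$ be $\kappa$-strongly monotone and $\iota$-Lipschitz, let $0<\delta<2\kappa/\iota^2$, and put*
$$\vartheta=1-\sqrt{1-\delta(2\kappa-\delta\iota^2)}\in(0,1].$$
*Then $Id-\delta\eta S$ is $(1-\vartheta\eta)$-Lipschitz for every $\eta\in[0,1]$.*

A subset of $\mathbb R^d$ is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We also use the larger class of *globally subanalytic* sets, through the following facts only. An operator is said to belong to one of these classes if its graph does.

**Lemma 3** ([22,23])**.** *Semialgebraic sets are globally subanalytic, and so is the restriction of a real analytic map to a compact ball or cube in its domain. The class is closed under finite unions, intersections, complements, products and coordinate projections. If $f:(0,\epsilon)\to\mathbb R^d$ is bounded and globally subanalytic, then for some integer $q\ge1$ the function $f(u^q)$ is given by a convergent power series for small $u>0$.*

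**Lemma 4.** *For integers $1\le i\le k$, put*
$$u_{k,i}=\frac{k+i}{32k},\qquad \ell_{k,i}=(-1)^{i-1}\frac{k}{k+i}\binom{2k}{k}\binom{k-1}{i-1}.$$
*Then $\sum_i\ell_{k,i}=1$ and $\sum_i|\ell_{k,i}|\le8^k$. If $f(u)=\sum_{m\ge0}a_mu^m$ with $a_m\in H$ and $\sum_{m\ge1}\|a_m\|\le M$, then*
$$\Big\|\sum_{i=1}^k\ell_{k,i}f(u_{k,i})-a_0\Big\|\le M2^{-k}.$$

**Proof.** We have $\ell_{k,i}=\prod_{j\ne i}\frac{k+j}{j-i}$, which is the value at $0$ of the $i$th Lagrange polynomial for the nodes $u_{k,j}$. Hence the formula is exact for polynomials of degree less than $k$. Also, $\sum_i|\ell_{k,i}|\le4^k2^{k-1}\le 8^k$. Since $u_{k,i}\le1/16$, the terms of degree at least $k$ have total norm at most $M16^{-k}$ at each node. The estimate follows. □

## 3. Main Results

The assumptions on the operators are those of [3].

**Assumption 1.** (a) $S:H\to H$ is $\kappa$-strongly monotone and $\iota$-Lipschitz, with $\kappa,\iota>0$. (b) $A$ is maximally monotone, $B$ is $\rho$-cocoercive with $\rho>0$, and $\Omega\ne\emptyset$.

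**Assumption 2.** $0<\nu\le2\rho$ and $0<\delta<2\kappa/\iota^2$.

Let $z$ be the unique solution of (1) and let $p_0\in H$ be a starting point. Write
$$T=T_\nu,\qquad \Phi_\eta=(Id-\delta\eta S)T,\qquad D=\|p_0-z\|+\delta\|Sz\|/\vartheta .$$
A *step* is one evaluation of $T$ together with at most one evaluation of $S$. For $0<\eta\le1$, the map $\Phi_\eta$ is a $(1-\vartheta\eta)$-contraction. We denote its fixed point by $x(\eta)$ and call $x(\cdot)$ the *regularization path*. The next lemma follows from Browder's argument [24].

**Lemma 5.** *We have $\|x(\eta)-z\|\le\delta\|Sz\|/\vartheta$, and $x(\eta)\to z$ strongly as $\eta\downarrow0$.*

**Proof.** Put $x=x(\eta)$. Then $x-z=\Phi_\eta x-\Phi_\eta z-\delta\eta Sz$. Taking the inner product with $x-z$ gives
$$\vartheta\|x-z\|^2\le\delta\langle Sz,z-x\rangle, \tag{3}$$
which proves the bound. Consequently $x-Tx=-\delta\eta STx\to0$, so all weak cluster points as $\eta\downarrow0$ lie in $\Omega$. By (1), the upper limit of the right side of (3) is at most zero. □

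**Remark 1.** If $Sz\ne0$, then every sequence (2) that satisfies the conditions of [3] has $\sum\|p_n-z\|=\infty$. Indeed, write $p_{n+1}=y_n-\delta\eta_nSy_n$, where $y_n$ is the output of $T_{\nu_n}$. Then $\|y_n-z\|\le\|p_n-z\|+o(\eta_n)$, and so
$$\delta\eta_n\|Sy_n\|\le\|p_{n+1}-z\|+\|p_n-z\|+o(\eta_n).$$
Summable errors would give $Sy_n\to Sz\ne0$ and then $\sum\eta_n<\infty$, a contradiction.

### 3.1. The Algorithm and Its Convergence

**Definition 1.** Let $q\ge1$ be an integer, $\tau\in(0,1]$ and $M\ge0$. The path has *type $(q,\tau,M)$* if there are $a_m\in H$ such that
$$x(\tau u^q)=z+\sum_{m\ge1}a_mu^m\quad(0<u\le1),\qquad \sum_{m\ge1}\|a_m\|\le M .$$

Substituting $(\tau'/\tau)^{1/q}u^{q'/q}$ for $u$ shows that such a path also has type $(q',\tau',M)$ whenever $q$ divides $q'$ and $0<\tau'\le\tau$.

The basic operation combines $k$ runs of the hybrid forward–backward step:
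$$R(q,\tau,k)=\sum_{i=1}^k\ell_{k,i}\,\big(\Phi_{\tau u_{k,i}^q}\big)^N p_0,\qquad N=\Big\lceil\frac{3k\,32^q}{\vartheta\tau}\Big\rceil .$$

**Lemma 6.** *Computing $R(q,\tau,k)$ takes at most $4k^2\,32^q/(\vartheta\tau)$ steps. If the path has type $(q,\tau,M)$, then*
$$\|R(q,\tau,k)-z\|\le(M+D)2^{-k}.$$

**Proof.** The number of steps is $kN$, which gives the first claim. For $\eta=\tau u_{k,i}^q$ we have $\eta\ge\tau32^{-q}$, and $\|p_0-x(\eta)\|\le D$ by Lemma 5. Hence
$$\|\Phi_\eta^Np_0-x(\eta)\|\le De^{-3k}\le D16^{-k}.$$
These errors contribute at most $D2^{-k}$ to the weighted sum. Now apply Lemma 4 to $f(u)=x(\tau u^q)$. □

In general the type is unknown, and the path may have no type at all. The algorithm therefore tries the pairs $(q,\tau)=(j!,2^{-j})$, starting with the most cautious one, and limits how far each candidate may move the current point. Put
$$d_j=3\cdot j!+j,\qquad J_m=\#\{j\ge1: d_j\le m/2\}.$$

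> **Algorithm 1: The extrapolated hybrid forward–backward algorithm**
>
> **Input:** $p_0$, $\nu$, $\delta$, $\vartheta$. Set $v_0=z_0=p_0$.
>
> **For** stages $m=1,2,\dots$ **do**
>
> 1. Obtain $v_m$ by applying $\Phi_{4^{-m}}$ to $v_{m-1}$ exactly $\lceil3\cdot4^m/\vartheta\rceil$ times.
> 2. Set $y\leftarrow v_m$ and $r_{J_m+1}=1/m$.
> 3. For $j=J_m,J_m-1,\dots,1$, set $k_j=2^{m-d_j}$ and $r_j=2^{-k_j/2}$, and compute $R_j=R(j!,2^{-j},k_j)$. If $\|R_j-y\|\le r_{j+1}$, set $y\leftarrow R_j$.
> 4. If $\|y-Ty\|\le4^{-m}$, set $z_m=y$. Otherwise set $z_m=v_m$.
>
> **Output after $n$ steps:** $\hat p_n=z_m$, where $m$ is the last completed stage ($m=0$ if there is none).

The points $v_m$ are iterates of (2) with $\mu_n=0$ and $\eta_n$ of order $1/n$. The sums $R_j$ can be accumulated term by term, so only a fixed number of vectors is stored. The count $n$ includes all inner steps.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p_0\in H$.*

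*(i) The sequence $(\hat p_n)$ converges strongly to $z$, and $\|\hat p_n-T\hat p_n\|=O(1/n)$.*

*(ii) If the path has type $(q,\tau,M)$, then*
$$\|\hat p_n-z\|\le C\exp\big(-c\sqrt{\vartheta n}\big)\qquad\text{for all } n, \tag{4}$$
*where $c>0$ depends only on $q,\tau$, and $C$ depends only on $q,\tau$ and an upper bound for $M+D$.*

**Proof.** We first count steps. Since $4^{d_j}=64^{j!}4^j$, Lemma 6 shows that $R_j$ costs at most $4\cdot4^m2^{-j}/\vartheta$ steps. Thus stage $m$ costs at most $9\cdot4^m/\vartheta$ steps, and the first $m$ stages cost at most $12\cdot4^m/\vartheta$. If $m$ is the last stage completed after $n$ steps, it follows that
$$4^m>\vartheta n/48. \tag{5}$$

Within a stage, $k_1>k_2>\dots>k_{J_m}\ge2^{m/2}$ are even integers. Therefore
$$\sum_{i\le j}r_i\le2r_j\quad(j\le J_m),\qquad \|z_m-v_m\|\le\frac1m+2\cdot2^{-2^{m/2}/2}. \tag{6}$$

(i) The map applied in line 1 is an $e^{-3}$-contraction with fixed point $x(4^{-m})$. Hence
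$$\|v_m-z\|\le e^{-3}\|v_{m-1}-z\|+2\|x(4^{-m})-z\|. \tag{7}$$
Lemma 5 gives $v_m\to z$, and then (5) and (6) give $\hat p_n\to z$.

Let $K=\sup_m\delta\|STv_m\|<\infty$ and $\epsilon_m=\|v_m-\Phi_{4^{-m}}v_m\|$. Applying the same contraction to $v_{m-1}$ and to $\Phi_{4^{-m}}v_{m-1}$, we obtain
$$\epsilon_m\le e^{-3}\|v_{m-1}-\Phi_{4^{-m}}v_{m-1}\|\le e^{-3}\big(\epsilon_{m-1}+3K4^{-m}\big).$$
As $4e^{-3}<1$, the sequence $4^m\epsilon_m$ is bounded. Thus $\|v_m-Tv_m\|\le\epsilon_m+K4^{-m}=O(4^{-m})$. By line 4, the residual of $z_m$ is also $O(4^{-m})$, and (5) completes the proof of (i).

(ii) Let $j_*$ be the least $j$ such that $q$ divides $j!$ and $2^{-j}\le\tau$. The path has type $(j!,2^{-j},M)$ for every $j\ge j_*$.

Definition 1 and Lemma 5 give $\|x(\eta)-z\|\le(M+D)(\eta/\tau)^{1/q}$ for all $\eta\in(0,1]$. Since $4e^{-3}<1/5$, induction in (7) yields
$$\|v_m-z\|\le C_14^{-m/q},\qquad C_1=3(M+D)/\tau .$$
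Choose $m_0$, depending only on $q,\tau$ and an upper bound for $M+D$, such that for all $m\ge m_0$ and $k\ge2^{m/2}$,
$$J_m\ge j_*,\qquad C_14^{-m/q}\le\frac1{2m},\qquad 2(M+D)2^{-k/2}\le1,\qquad 6\cdot2^{-k/2}\le4^{-m}.$$

Fix $m\ge m_0$. By Lemma 6, $\|R_j-z\|\le r_j/2$ for $j_*\le j\le J_m$. At the start of line 3 we have $\|y-z\|\le r_{J_m+1}/2$. Suppose that $\|y-z\|\le r_{j+1}/2$ just before an index $j\ge j_*$ is treated. Then
$$\|R_j-y\|\le(r_j+r_{j+1})/2\le r_{j+1},$$
so $R_j$ is accepted, and afterwards $\|y-z\|\le r_j/2$. By induction, $R_{j_*}$ is accepted.

The candidates with $j<j_*$ may be inaccurate, but by (6) they move $y$ by at most $2r_{j_*}$ in total. At the end of line 3 we therefore have
$$\|y-z\|\le3r_{j_*},\qquad \|y-Ty\|\le6r_{j_*}\le4^{-m}.$$
Hence $z_m=y$. By (5), $2^m>\sqrt{\vartheta n}/7$, so
$$\|\hat p_n-z\|\le3\cdot2^{-k_{j_*}/2}\le3\exp\big(-c\sqrt{\vartheta n}\big),\qquad c=2^{-d_{j_*}}/21 .$$
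If $m<m_0$, then $\|z_m-z\|\le C_1+3$ and $\sqrt{\vartheta n}<7\cdot2^{m_0}$. Enlarging $C$ gives (4) for all $n$. □

### 3.2. Problems to Which the Fast Rate Applies

**Theorem 2.** *Let Assumptions 1 and 2 hold. In each of the following cases the path has some type $(q,\tau,M)$, and hence Algorithm 1 satisfies (4).*

*(a) $H$ is finite-dimensional, $A$ is semialgebraic, and each of $B$ and $S$ is semialgebraic or real analytic near $z$.*

*(b) $T$ and $S$ are real analytic near $z$, and $L=Id-T'(z)$ has closed range and finite-dimensional kernel.*

*(c) $T$ and $S$ are real analytic near $z$, $L=Id-T'(z)$ has closed range, and $z+w\in\Omega$ for all small $w\in\ker L$.*

**Proof.** By Lemma 5, it is enough to find $q$ such that $x(u^q)$ is given by an absolutely convergent power series for small $u>0$. One then takes $\tau$ small.

(a) Choose a closed ball $\mathcal B$ centered at $z$ on which $B$ and $S$ are globally subanalytic. For small $\eta>0$, both $x(\eta)$ and $Tx(\eta)$ lie in $\mathcal B$. Thus $x(\eta)$ is the unique $x\in\mathcal B$ for which there is $y\in\mathcal B$ with
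$$(x-y)/\nu-Bx\in Ay,\qquad x=y-\delta\eta Sy .$$
By Lemma 3, the path is globally subanalytic near $0$ and has the required expansion.

For (b) and (c) we use a Lyapunov–Schmidt reduction. A linear operator of norm at most one has the same fixed points as its adjoint. Hence $Z:=\ker L=\ker L^*$, and $L$ is an isomorphism of $Z^\perp$. Let $P$ be the orthogonal projection onto $Z$, and put
$$\Psi(x,\eta)=x-Tx+\delta\eta STx .$$
By the analytic implicit function theorem [25], for small $w\in Z$ and small $|\eta|$ the equation $(Id-P)\Psi(z+w+h,\eta)=0$ has a unique small solution $h=h(w,\eta)\in Z^\perp$, and $h$ is analytic. Put
$$g(w,\eta)=P\Psi\big(z+w+h(w,\eta),\eta\big).$$
Recall that $\Phi_\eta$ has exactly one fixed point and that $x(\eta)\to z$. So for small $\eta>0$, the only zero of $g(\cdot,\eta)$ in a fixed small ball is $w(\eta)=P(x(\eta)-z)$, and
$$x(\eta)=z+w(\eta)+h(w(\eta),\eta). \tag{8}$$

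(b) Here $Z$ is finite-dimensional, so $w(\cdot)$ is globally subanalytic near $0$. By Lemma 3, $w(u^q)$ extends analytically to $u=0$ for some $q$. By (8), so does $x(u^q)$.

(c) Here $h(w,0)=0$ and $g(w,0)=0$, so $g=\eta\tilde g$ with $\tilde g$ analytic. For small $w\in Z$, the operator $T'(z+w)$ has norm at most one and fixes $Z$ pointwise. Hence $P(Id-T'(z+w))=0$, and differentiation in $\eta$ gives
$$\tilde g(w,0)=\delta PS(z+w).$$
This vanishes at $w=0$ by (1). Its derivative at $w=0$ is strongly monotone on $Z$, and therefore invertible. The implicit function theorem shows that $w(\eta)$ extends analytically to $\eta=0$, and (8) gives the claim with $q=1$. □

**Remark 2.** Case (b) holds whenever $A$ is linear with compact resolvent and $B,S$ are analytic near $z$, because $T'(z)$ is then compact. Case (c) holds whenever $T$ is affine, $Id-T$ has closed range and $S$ is analytic near $z$.

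### 3.3. A Lower Bound

A *deterministic method with $n$ evaluations* chooses points $x_1,\dots,x_{n+1}\in H$, each as an arbitrary function of the values of $B$ at the preceding points. Its output is $x_{n+1}$.

**Theorem 3.** *Let $A=0$, $S=Id$ and $\nu=\delta=1$. There is an absolute constant $C$ with the following property. Let $n\ge2$, and let $\dim H$ be sufficiently large in terms of $n$. For every deterministic method with $n$ evaluations there is a $\frac12$-cocoercive operator $B$ such that $\Omega=\{z\}$, $\|z\|\le2$, the path has type $(1,\frac12,1)$, and*
$$\|x_{n+1}-z\|\ge\exp\big(-C\sqrt{n\log n}\big).$$
*If $H$ is finite-dimensional, $B$ can be taken semialgebraic.*

In the construction, the path is a polynomial curve and each evaluation reveals at most four perturbed points of it. A determinant measures the information gained.

**Proof.** Put $\sigma=1/(8n)$, $\theta=1-4\sigma$ and $k=\lceil\sqrt{n/\log n}\,\rceil$. Note that $\theta^n\ge1/2$. Define
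$$\gamma(s)=k^{-2}(1,s,\dots,s^{k-1})\in\mathbb R^k .$$
On $[0,1]$ this curve is 1-Lipschitz and satisfies $k^{-2}\le\|\gamma\|\le1$.

**Step 1. Perturbed samples of $\gamma$.** Choose an integer $l_0$ with $2^{-l_0}<k^{-2}10^{-10n}/72$. A *node* is a pair $\alpha=(l,i)$ with $1\le l\le l_0$ and $0\le i\le2^{l-1}$. Let $Y$ be the orthogonal sum of $\mathbb R^k$ and a space with an orthonormal basis $(e_\alpha)$ indexed by the nodes. Put
$$h_\alpha=2^{-l},\qquad s_\alpha=\sigma+i2^{-l}\in[\sigma,1],\qquad g_\alpha=\gamma(s_\alpha)+h_\alpha e_\alpha .$$
For $l\le l_0$, let $\Gamma_l$ be the piecewise affine function that takes the value $g_\alpha$ at $s_\alpha$ for each node of level $l$. Let $\Gamma_{l_0+1}=\gamma$. Each $\Gamma_l$ is 3-Lipschitz, and $\|\Gamma_l-\gamma\|\le2^{1-l}$.

Define $\Gamma(s,h)$ on $[\sigma,\frac12]\times[0,\frac12]$ as follows. It equals $\Gamma_l(s)$ at $h=2^{-l}$ for $1\le l\le l_0+1$, it is affine in $h$ between these values, and it equals $\gamma(s)$ for $h\le2^{-l_0-1}$. Then $\|\Gamma\|\le2$, and $\Gamma$ is 3-Lipschitz in $s$ and 6-Lipschitz in $h$.

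**Step 2. The operator.** Let $W=Y^{2n}$. Define $\Lambda:Y\to W$ and $U:W\to W$ by
$$\Lambda y=\beta\,(y,\theta y,\dots,\theta^{2n-1}y),\qquad U(w_1,\dots,w_{2n})=\theta\,(0,w_1,\dots,w_{2n-1}),$$
where $\beta>0$ makes $\Lambda$ an isometry. Let $W_m$ consist of the vectors supported on the first $m$ components. Then $\Lambda y-U\Lambda y\in W_1$. The last $n$ components of $\Lambda y$ carry a fraction $\theta^{2n}/(1+\theta^{2n})\ge1/5$ of its squared norm. Hence, for every subspace $V\subset Y$ and every $m\le n$,
$$U(W_m+\Lambda V)\subset W_{m+1}+\Lambda V,\qquad \operatorname{dist}(\Lambda y,W_m+\Lambda V)\ge\tfrac13\operatorname{dist}(y,V). \tag{9}$$

For $s\in[0,\frac12]$ and $w\in W$ with $\|w\|\le1$, put $\zeta=w/(1-s)-\Lambda\gamma(s)$ and
$$F_0=\Lambda\gamma(s)+U\zeta\quad(s\le2\sigma),\qquad F_1=\Lambda\Gamma\big(s,\|\zeta\|/24\big)\quad(s\ge\sigma).$$
Let $F(s,w)=(1-\chi(s))F_0+\chi(s)F_1$, where $\chi$ is $0$ for $s\le\sigma$, $1$ for $s\ge2\sigma$, and affine in between.

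As functions of $w$, $F_0$ has Lipschitz constant at most $\theta/(1-2\sigma)\le1-2\sigma$, and $F_1$ has Lipschitz constant at most $1/2$. Next, $\|\zeta\|\le3$ and $\zeta$ is 5-Lipschitz in $s$. Thus $F_0$ and $F_1$ are 6-Lipschitz in $s$, and $\|F_0-F_1\|\le6$. It follows that $F$ is $(1-2\sigma)$-Lipschitz in $w$ and $(7/\sigma)$-Lipschitz in $s$.

Let $\epsilon=\sigma^2/7$, let $\Pi$ be the projection onto the unit ball of $W$, and let $s(t)$ be the projection of $1-t$ onto $[0,\frac12]$. On $X=\mathbb R\times W$ define
$$\bar T(t,w)=\big(1,\ \epsilon F(s(t),\Pi(w/\epsilon))\big).$$
This map is semialgebraic and $(1-\sigma)$-Lipschitz.

If $\zeta=0$, then $F=\Lambda\gamma(s)$. Hence, for $0\le\eta\le\frac12$, the unique solution of $x=(1-\eta)\bar Tx$ is
$$\bar x(\eta)=(1-\eta)\big(1,\epsilon\Lambda\gamma(\eta)\big).$$
The fixed point of $\bar T$ is $\bar z=\bar x(0)$, and $\|\bar z\|\le2$. The norms of the nonconstant coefficients of $\bar x(u/2)$ sum to at most $\frac12+3\epsilon\le1$. So the path has type $(1,\frac12,1)$.

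**Step 3. The effect of one evaluation.** For a set $\mathcal N$ of nodes, put
$$V_{\mathcal N}=\operatorname{span}\{g_\alpha:\alpha\in\mathcal N\},\qquad G_{\mathcal N}=I_k+\sum_{\alpha\in\mathcal N}h_\alpha^{-2}\gamma(s_\alpha)\gamma(s_\alpha)^{\top},$$
and $X(m,\mathcal N)=\mathbb R\times(W_m+\Lambda V_{\mathcal N})$. For $a\in\mathbb R^k$, solving the least squares problem gives
$$\operatorname{dist}(a,V_{\mathcal N})^2=\min_{(c_\alpha)}\Big(\Big\|a-\sum c_\alpha\gamma(s_\alpha)\Big\|^2+\sum c_\alpha^2h_\alpha^2\Big)=\langle a,G_{\mathcal N}^{-1}a\rangle . \tag{10}$$
Consequently, adding a new node $\alpha$ multiplies $\det G_{\mathcal N}$ by
$$1+h_\alpha^{-2}\operatorname{dist}(\gamma(s_\alpha),V_{\mathcal N})^2. \tag{11}$$

*Claim. Suppose that $m<n$, $\det G_{\mathcal N}\le10^{20m}$ and $(t,w)\in X(m,\mathcal N)$. Then there is $\mathcal N'\supset\mathcal N$ such that $\det G_{\mathcal N'}\le10^{20(m+1)}$ and $\bar T(t,w)\in X(m+1,\mathcal N')$.*

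Write $s=s(t)$. The vector $\Pi(w/\epsilon)$ is a multiple of $w$, so it lies in $W_m+\Lambda V_{\mathcal N}$. Since $(Id-U)\Lambda\gamma(s)\in W_1$, (9) shows that $F_0\in W_{m+1}+\Lambda V_{\mathcal N}$ whenever $F_0$ is used. If $s\le\sigma$, we may take $\mathcal N'=\mathcal N$.

Otherwise let $h=\|\zeta\|/24\le1/8$. All eigenvalues of $G_{\mathcal N}$ are at least $1$, so none exceeds $10^{20n}$. By (9) and (10),
$$h\ge\operatorname{dist}(\gamma(s),V_{\mathcal N})/72\ge k^{-2}10^{-10n}/72>2^{-l_0}.$$
Thus $2^{-l-1}<h\le2^{-l}$ for some $l<l_0$. So $\Gamma(s,h)$ is a convex combination of at most four vectors $g_\alpha$, each with $h_\alpha\ge h/2$ and $|s_\alpha-s|\le h_\alpha$. For these nodes,
$$\operatorname{dist}(\gamma(s_\alpha),V_{\mathcal N})\le72h+h_\alpha\le145h_\alpha .$$
Add those not yet in $\mathcal N$, one at a time. The distances can only decrease, so each factor (11) is below $10^5$. This proves the claim.

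**Step 4. The distance to the solution.** Suppose that $\det G_{\mathcal N}\le10^{20n}$. Identify $\phi\in\mathbb R^k$ with the polynomial having these coefficients, and put
$$\mathcal Q(\phi)=\langle\phi,G_{\mathcal N}\phi\rangle=\|\phi\|^2+k^{-4}\sum_{\alpha\in\mathcal N}h_\alpha^{-2}\phi(s_\alpha)^2 .$$
Orthogonalize $s^{k-1},s^{k-2},\dots,1$, in this order, with respect to $\mathcal Q$. This gives polynomials $\psi_j=s^j+(\text{higher powers})$ with $\prod_j\mathcal Q(\psi_j)=\det G_{\mathcal N}$. Hence $\mathcal Q(\psi_j)\le10^{20n/k}$ for some $j$.

The polynomial $\phi=\psi_j/s^j$ has $\phi(0)=1$ and the same coefficient norm as $\psi_j$. Since every $s_\alpha\ge\sigma$, we get $\mathcal Q(\phi)\le\sigma^{-2k}10^{20n/k}$. By (10) and the Cauchy–Schwarz inequality,
$$k^{-2}=\langle\gamma(0),\phi\rangle\le\operatorname{dist}(\gamma(0),V_{\mathcal N})\,\mathcal Q(\phi)^{1/2}.$$
Together with (9) and the choice of $k$, this yields
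$$\operatorname{dist}\big(\bar z,X(n,\mathcal N)\big)\ge\frac{\sigma^{k+2}}{21k^2}\,10^{-10n/k}\ge\exp\big(-C\sqrt{n\log n}\big). \tag{12}$$

**Step 5. An arbitrary deterministic method.** Let $\dim H\ge\dim X+n+1$. We build a linear isometry $O:X\to H$ while the method runs. First define it in any way on $X_0=X(0,\emptyset)$.

Suppose that $O$ is defined on $X_m=X(m,\mathcal N_m)$, where $\det G_{\mathcal N_m}\le10^{20m}$, and that the method produces $x_{m+1}$. Let $\bar x_{m+1}\in X_m$ be such that $O\bar x_{m+1}$ is the projection of $x_{m+1}$ onto $OX_m$. If $m<n$, let $X_{m+1}$ be the space given by the claim for $\bar x_{m+1}$. If $m=n$, let $X_{n+1}=X$.

Extend $O$ isometrically to $X_{m+1}$ so that $O(X_{m+1}\cap X_m^\perp)$ is orthogonal to $x_1,\dots,x_{m+1}$. The dimension of $H$ permits this. If $m<n$, return the answer $x_{m+1}-O\bar T\bar x_{m+1}$.

At the end, $O^*x_i=\bar x_i$ for all $i$. So all answers are values of $B=Id-O\bar TO^*$, which is $\frac12$-cocoercive by Lemma 1 and is semialgebraic if $\dim H<\infty$. Its only zero is $z=O\bar z$, and its path is $O\bar x(\eta)$ for $\eta\le\frac12$. Finally,
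$$\|x_{n+1}-z\|\ge\|\bar x_{n+1}-\bar z\|\ge\operatorname{dist}(\bar z,X_n),$$
and (12) completes the proof. □

**Remark 3.** Consider all problems with $A=0$, $S=Id$, $\nu=\delta=1$, $\rho=\frac12$, $\|z\|\le2$ and a path of type $(1,\frac12,1)$, in all dimensions. Let $n(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee error at most $\varepsilon$ on this class. Theorem 1 with $p_0=0$ and Theorem 3 give, for small $\varepsilon$,
$$c_1\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\le n(\varepsilon)\le c_2\log^2(1/\varepsilon).$$
In particular, $\sqrt n$ in (4) cannot be replaced by a larger power of $n$ with the same dependence of the constants. This does not exclude faster convergence on an individual problem or in a fixed dimension.

## 4. Application to Sparse Reconstruction

The application considered in [3] is the problem
$$\min_{x\in\mathbb R^d}\ \tfrac12\|Qx-b\|^2+\lambda\|x\|_1,\qquad 0<\lambda<\|Q^\top b\|_\infty . \tag{13}$$
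Take $A=\lambda\,\partial\|\cdot\|_1$, $Bx=Q^\top(Qx-b)$, $\rho=\|Q\|^{-2}$ and $S=Id$. Then $z$ is the minimizer of least Euclidean norm, and the restriction on $\lambda$ gives $z\ne0$. All three operators are semialgebraic. Theorem 2(a) and Remark 1 therefore give the following comparison.

**Corollary 1.** *For every instance of (13), Algorithm 1 under Assumption 2 satisfies $\|\hat p_n-z\|=O(e^{-c\sqrt n})$, with $c>0$ depending on the instance and the parameters. On the same instance, every sequence (2) that satisfies the conditions of [3] has $\sum\|p_n-z\|=\infty$.*

No rank condition on $Q$ and no strict complementarity is needed. Provided that a minimizer exists, Theorem 2(a) also covers group, nuclear-norm and discrete total variation penalties, semidefinite constraints, and the logistic loss.

Fractional powers do occur. For $H=\mathbb R$, $Ax=(x-1)^3$, $B=0$, $S=Id$ and $\nu=\delta=1$, the point $y=Tx(\eta)$ satisfies $(1-y)^3=\eta y$. Hence $1-x(\eta)\sim\eta^{1/3}$.

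## 5. Conclusions

High-order extrapolation of hybrid forward–backward steps preserves strong convergence under the operator assumptions of [3]. When the regularization path has a convergent fractional power series, as it does for all finite-dimensional semialgebraic problems, accuracy $\varepsilon$ is reached in $O(\log^2(1/\varepsilon))$ steps. As a dimension-independent bound for deterministic methods, this is optimal up to a factor $\log\log(1/\varepsilon)$, which we have not been able to remove.

The results are theoretical and assume exact arithmetic. The constant $c$ in (4) can be very small, and the extrapolation weights grow exponentially with the order, so we make no claim about performance in fixed precision.

## References

1. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
2. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier, 2001; pp. 473–504.
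3. Liu, L.; Qin, X.; Yao, J.-C. A hybrid forward–backward algorithm and its optimization application. *Mathematics* **2020**, *8*, 447.
4. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
5. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
6. Boţ, R.I.; Chenchene, E.; Csetnek, E.R.; Hulett, D.A. Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. *arXiv* **2025**, arXiv:2505.14389.
7. Dvurechensky, P.; Marschner, M.; Shtern, S.; Staudigl, M. Extragradient methods with complexity guarantees for hierarchical variational inequalities. *arXiv* **2025**, arXiv:2512.20791.
8. Boţ, R.I.; Chenchene, E.; Hulett, D.A. Fast diagonal methods for convex optimization over monotone inclusions. *arXiv* **2026**, arXiv:2612.00366.
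9. Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. *arXiv* **2026**, arXiv:2611.40145.
10. Borwein, J.M.; Li, G.; Tam, M.K. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* **2017**, *27*, 1–33.
11. Friedlander, M.P.; Tseng, P. Exact regularization of convex programs. *SIAM J. Optim.* **2007**, *18*, 1326–1350.
12. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv* **2024**, arXiv:2409.19791.
13. Fiacco, A.V.; McCormick, G.P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*; Wiley, 1968.
14. Groetsch, C.W.; King, J.T. Extrapolation and the method of regularization for generalized inverses. *J. Approx. Theory* **1979**, *25*, 233–247.
15. Bach, F. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* **2021**, *3*, 1251–1277.
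16. Morgan, A.P.; Sommese, A.J.; Wampler, C.W. A power series method for computing singular solutions to nonlinear analytic systems. *Numer. Math.* **1992**, *63*, 391–409.
17. Bewley, T.; Kohlberg, E. The asymptotic theory of stochastic games. *Math. Oper. Res.* **1976**, *1*, 197–208.
18. Lepskii, O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **1990**, *35*, 454–466.
19. Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Am. Math. Soc.* **1934**, *36*, 63–89.
20. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
21. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
22. van den Dries, L. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Am. Math. Soc.* **1986**, *15*, 189–193.
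23. van den Dries, L.; Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.* **1996**, *84*, 497–540.
24. Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **1967**, *24*, 82–90.
25. Deimling, K. *Nonlinear Functional Analysis*; Springer, 1985.
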